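# A short proof of global convergence for coordinated path following with guiding vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that survey a region together must stay on their paths and keep their spacing. The coordinating vector field of Yao, Garcia de Marina, Sun and Cao achieves both goals asymptotically from any initial state, provided that the undirected communication graph is connected and the path parameterizations have bounded first and second derivatives. In this paper, we give a short proof of this theorem. It consists of one chain-rule identity, evaluated in two directions, and the Cauchy–Schwarz inequality. It uses no error dynamics, invariance principle or Barbalat's lemma. The parameterizations only need continuous and bounded first derivatives, and the convergence is exponential with an explicit time constant. Two examples show that this constant is optimal up to a factor of two in the worst case over the paths, and that the bound on the first derivatives cannot simply be omitted.

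## I. Introduction

Patrolling and monitoring with a team of robots call for guidance laws that work with local communication and from arbitrary starting positions. Yao, Garcia de Marina, Sun and Cao [1] designed such a law. Each robot treats the parameter of its path as a virtual coordinate and runs a consensus protocol on it with its neighbors. Their main theorem [1, Theorem 1] states that the path-following and coordination errors vanish along every integral curve of the resulting *coordinating vector field*. It assumes a connected undirected graph and parameterizations with bounded first and second derivatives. The difficulty is that each kind of error drives the other. In this paper, we handle both with one elementary estimate.

**Related work:** For a single robot, a guiding vector field is commonly built as a negative gradient plus an orthogonal propagation term [4]. The version with a virtual coordinate is developed in [5]. Its path-following error decays exponentially because the Gram matrix of the error gradients dominates the identity (see, e.g., [6]). This reasoning does not carry over as it stands to a team, since the gradients of the coordination errors are linearly dependent whenever the graph has a cycle.

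For several robots, [1] derives the dynamics of a composite error and defers the proof to an extended version; see the journal article [2]. Chen and Zuo [3, Theorem 2] write out an argument for a family of fields that contains the one in [1]. For that field, they expand the derivative of a quadratic Lyapunov function, complete a square, treat the result as negative semidefinite, and invoke LaSalle's invariance principle. This is the shortest earlier argument that we know, and it gives no rate. As we recall it, [2] uses the same Lyapunov function and a limit argument of the LaSalle or Barbalat type. We did not have that text at hand, so our comparison is with [1] and [3].

Other designs lead to different closed loops. In [7], a path-following controller is combined with a separate protocol for the speeds of virtual targets. The recent field in [8] converges exponentially, but the whole team shares one path parameter, and the error obeys a linear time-invariant equation.

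**Contributions:** We prove [1, Theorem 1] for the original vector field, with any positive gains, any number of robots and any dimension. The proof has three features: 1) It is a pointwise computation followed by a scalar differential inequality, so no limit sets are analyzed. 2) It only needs a connected undirected graph and $C^1$ parameterizations with bounded derivatives. 3) It gives an explicit global exponential rate. The heading controller of [1, Theorem 2] is a separate result and is not treated here.

The Lyapunov function is not new: it is the quadratic form of the composite error and gain matrix of [1], and it appears in [3, Eq. (23)]. The bound that we prove for it is a Polyak–Łojasiewicz inequality [9]. Obtaining such a bound by pairing the gradient with a suitable vector is a familiar device in optimization [10]. What we add is a choice of this vector that controls both errors at once.

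**Notations:** We write $\mathbb{Z}_1^N=\{1,\dots,N\}$. Vectors are bold columns, $(\boldsymbol{a},b)$ is the column obtained by stacking $\boldsymbol{a}$ and $b$, and $\|\cdot\|$ is the Euclidean norm. **Graphs:** The robots are the nodes of an undirected graph $\mathcal{G}$. The set $\mathcal{E}$ lists each edge once, with an arbitrary orientation, and $\mathcal{N}_i$ contains all the neighbors of Robot $i$.

## II. Preliminaries

Let $\boldsymbol{f}:\mathbb{R}\to\mathbb{R}^n$ parameterize a path. A robot with position $\boldsymbol{x}$ and virtual coordinate $w$ has the path-following error $\boldsymbol{\Phi}=\boldsymbol{x}-\boldsymbol{f}(w)$. For a diagonal matrix $K$ of positive gains, the guiding vector field of [5] on $\mathbb{R}^{n+1}$ is

$$
(-1)^n\big(\boldsymbol{f}'(w),1\big)-\nabla\big(\tfrac12\boldsymbol{\Phi}^\top K\boldsymbol{\Phi}\big).
$$

The first term moves the robot without changing its error, and the second reduces the error.

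We use only the basic existence theory of differential equations [11, Chapter II]. A continuous vector field on $\mathbb{R}^m$ has, from each initial state, an integral curve on a maximal interval $[0,t_*)$. If $t_*<\infty$, that curve is unbounded. If the field is $C^1$, the curve is unique.

**Question:** Does the splitting into a propagation term and a gradient survive when the robots are coupled, and does it yield convergence directly?

## III. Analysis of guiding vector fields for multi-robot systems

### A. Mathematical problem formulation

Robot $i\in\mathbb{Z}_1^N$ has the state $\boldsymbol{\xi}_i=(\boldsymbol{x}_i,w_i)\in\mathbb{R}^{n+1}$, the path $\boldsymbol{f}_i:\mathbb{R}\to\mathbb{R}^n$, and the gain matrix $K_i=\operatorname{diag}\{k_{i1},\dots,k_{in}\}$ with $k_{il}>0$. As in [1], the desired relative states are $\Delta_{ij}=w_i^*-w_j^*$ for a fixed reference configuration $\boldsymbol{w}^*\in\mathbb{R}^N$. The path-following and coordination errors are

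$$
\boldsymbol{\Phi}_i=\boldsymbol{x}_i-\boldsymbol{f}_i(w_i),\qquad \varepsilon_{ij}=w_i-w_j-\Delta_{ij}.
$$

We abbreviate $\boldsymbol{f}_i'(w_i)$ to $\boldsymbol{f}_i'$. For a gain $k_c>0$, the coordinating vector field [1, Eqs. (3)–(5), (7)] is

$$
\boldsymbol{\mathfrak{X}}_i=(-1)^n\begin{bmatrix}\boldsymbol{f}_i'\\ 1\end{bmatrix}-\begin{bmatrix}K_i\boldsymbol{\Phi}_i\\ -\boldsymbol{f}_i'^{\top}K_i\boldsymbol{\Phi}_i+k_c\sum_{j\in\mathcal{N}_i}\varepsilon_{ij}\end{bmatrix}. \tag{1}
$$

From now on, a bold symbol without the index $i$ denotes the vector stacked over all robots. A *trajectory* is a maximal forward solution of

$$
\dot{\boldsymbol{\xi}}=\boldsymbol{\mathfrak{X}}(\boldsymbol{\xi}). \tag{2}
$$

**Problem 1.** Show that every trajectory of (2), from any initial state in $\mathbb{R}^{(n+1)N}$, exists for all $t\ge0$ and has the following properties as $t\to\infty$:

1. (**Path Following**) $\|\boldsymbol{\Phi}_i\|\to0$ for all $i\in\mathbb{Z}_1^N$.
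2. (**Motion Coordination**) $\varepsilon_{ij}\to0$ for all $(i,j)\in\mathcal{E}$.

We make two assumptions. The first is the same as in [1], and the second is weaker than its counterpart there.

**Assumption 1.** $\mathcal{G}$ is connected.

**Assumption 2.** Each $\boldsymbol{f}_i$ is $C^1$, and there is a constant $M$ such that $\|\boldsymbol{f}_i'(w)\|\le M$ for all $i$ and $w$.

### B. Choice of the potential and the constants

We measure the errors by

$$
V(\boldsymbol{\xi})=\frac12\sum_{i=1}^N\boldsymbol{\Phi}_i^\top K_i\boldsymbol{\Phi}_i+\frac{k_c}{2}\sum_{(i,j)\in\mathcal{E}}\varepsilon_{ij}^2. \tag{3}
$$

By Assumption 1, the quadratic form $\sum_{\mathcal{E}}(b_i-b_j)^2$ vanishes only when all the $b_i$ are equal. It is therefore positive definite on the vectors with zero sum, so there is $\lambda>0$ with

$$
\lambda\|\boldsymbol{b}\|^2\le\sum_{(i,j)\in\mathcal{E}}(b_i-b_j)^2\quad\text{whenever}\quad\sum_{i=1}^N b_i=0. \tag{4}
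$$

For $N\ge2$, the best $\lambda$ is the second smallest eigenvalue of the graph Laplacian. We set

$$
k=\min_{i,l}k_{il},\qquad \mu=k_c\lambda,\qquad T=\frac1k+\frac{1+M^2}{\mu}.
$$

### C. Convergence analysis

**Theorem 1.** *Under Assumptions 1 and 2, every trajectory of (2), from any initial state, exists for all $t\ge0$ and satisfies*

$$
V(\boldsymbol{\xi}(t))\le V(\boldsymbol{\xi}(0))\,e^{-2t/T}. \tag{5}
$$

*In particular, all the errors $\boldsymbol{\Phi}_i$ and $\varepsilon_{ij}$ are $O(e^{-t/T})$, and both objectives of Problem 1 are met.*

*Proof.* Fix a state, take any $\boldsymbol{a}_i\in\mathbb{R}^n$ and $b_i\in\mathbb{R}$, and let $\boldsymbol{v}$ have the blocks $\boldsymbol{v}_i=(\boldsymbol{a}_i+b_i\boldsymbol{f}_i',\,b_i)$. In the direction $\boldsymbol{v}$, the derivative of $\boldsymbol{\Phi}_i$ is $\boldsymbol{a}_i$ and that of $\varepsilon_{ij}$ is $b_i-b_j$. Hence

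$$
\nabla V^\top\boldsymbol{v}=\sum_{i=1}^N\boldsymbol{\Phi}_i^\top K_i\boldsymbol{a}_i+k_c\sum_{(i,j)\in\mathcal{E}}\varepsilon_{ij}(b_i-b_j). \tag{6}
$$

First take $\boldsymbol{a}_i=\boldsymbol{0}$ and $b_i=(-1)^n$, so that $\nabla V^\top\boldsymbol{v}=0$. The first term of (1) is $\boldsymbol{v}_i$, and the second bracket is the gradient of (3) with respect to $\boldsymbol{\xi}_i$. Thus $\boldsymbol{\mathfrak{X}}=\boldsymbol{v}-\nabla V$, and along (2),

$$
\dot V=-\|\nabla V\|^2. \tag{7}
$$

Next take $\boldsymbol{a}_i=\boldsymbol{\Phi}_i$ and $b_i=w_i-w_i^*-c$, with $c$ chosen so that $\sum_i b_i=0$. Now $b_i-b_j=\varepsilon_{ij}$, so (6) gives $\nabla V^\top\boldsymbol{v}=2V$, and (4) gives $k\|\boldsymbol{\Phi}\|^2+\mu\|\boldsymbol{b}\|^2\le2V$. By the triangle and Cauchy–Schwarz inequalities,

$$
\|\boldsymbol{v}\|^2\le\big(\|\boldsymbol{\Phi}\|+M\|\boldsymbol{b}\|\big)^2+\|\boldsymbol{b}\|^2\le\Big(\frac1k+\frac{M^2}{\mu}\Big)2V+\frac{2V}{\mu}=2TV.
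$$

Therefore $4V^2=(\nabla V^\top\boldsymbol{v})^2\le2TV\|\nabla V\|^2$, which yields

$$
\|\nabla V\|^2\ge 2V/T, \tag{8}
$$

the case $V=0$ being trivial.

By (7) and (8), $e^{2t/T}V$ is nonincreasing, so (5) holds while the trajectory exists. The errors are then bounded along the trajectory, and by Assumption 2 so is the velocity (1). The trajectory thus cannot escape in finite time. ∎

The hypotheses of [1, Theorem 1] imply Assumptions 1 and 2, so that theorem follows in full. In its setting the paths are $C^2$, so (1) is $C^1$ and the trajectories are also unique.

*Remark 1.* The first direction in the proof advances all the robots by the same parameter increment, and leaves every error unchanged. The second scales all the errors by a common factor, to first order. For that direction, (6) is Euler's identity for a quadratic form.

*Remark 2.* Identity (6) replaces both the composite error dynamics [1, Eqs. (9)–(11)] and the expansion and completion of squares in [3, Eqs. (24)–(27)]. Inequality (8) replaces the invariance argument, which is the delicate part of that route. The form of LaSalle's principle cited in [3], namely [12, Theorem 4.4], needs a compact positively invariant set of an autonomous system. Here the state is unbounded, because $\dot w_i\to(-1)^n$. The errors alone do not in general form an autonomous system, because their equations contain $\boldsymbol{f}_i'(w_i)$. For general paths, that route thus needs a further step, such as Barbalat's lemma with uniform continuity obtained from a bound on $\boldsymbol{f}_i''$. Since (8) holds at every state, no such step arises here.

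## IV. Examples

The following examples test the sharpness of Theorem 1 and play no part in its proof. To check them, it is convenient to write (2) in the equivalent form

$$
\begin{aligned}
\dot w_i-(-1)^n&=\boldsymbol{f}_i'^{\top}K_i\boldsymbol{\Phi}_i-k_c\sum_{j\in\mathcal{N}_i}\varepsilon_{ij},\\
\dot{\boldsymbol{\Phi}}_i&=-K_i\boldsymbol{\Phi}_i-\big(\dot w_i-(-1)^n\big)\boldsymbol{f}_i'.
\end{aligned} \tag{9}
$$

### A. Sharpness of the time constant

Take any connected graph with $N\ge2$. Let $\lambda$ be its second smallest Laplacian eigenvalue, with eigenvector $\boldsymbol{u}$. Let $K_i=kI$ and $\boldsymbol{f}_i(w)=(Mw,0,\dots,0)$. Then

$$
\boldsymbol{\Phi}_i=(p(t)u_i,0,\dots,0),\qquad w_i=w_i^*+(-1)^nt+q(t)u_i
$$

solves (9) whenever

$$
\begin{bmatrix}\dot p\\ \dot q\end{bmatrix}=\begin{bmatrix}-k(1+M^2)&M\mu\\ kM&-\mu\end{bmatrix}\begin{bmatrix}p\\ q\end{bmatrix}.
$$

The characteristic polynomial is $s^2+k\mu Ts+k\mu$, and its discriminant is at least $(k-\mu)^2$. Its roots are therefore $-1/T_1$ and $-1/T_2$ with $T_1\ge T_2>0$ and $T_1+T_2=T$. Along the slower mode, $V$ is a positive multiple of $e^{-2t/T_1}$, and $T_1\ge T/2$. Hence $T$ in (5) cannot be replaced by any number smaller than $T/2$.

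### B. Paths with unbounded derivatives

Take $N=n=2$, a single edge, unit gains and $\Delta_{12}=0$. Define

$$
q(t)=1+\tfrac18e^{-2t},\qquad p(t)=\sqrt{1+t}\,e^{-t},\qquad w_1=t+q,\qquad w_2=t-q.
$$

For $t>-1/2$, these functions are smooth, $p>0$ and $\dot w_i>0$. We can therefore choose smooth functions $g_i:\mathbb{R}\to\mathbb{R}$ with $g_i'(w_i(t))=2/p(t)$ for all $t\ge0$. Let $\boldsymbol{f}_i=(g_i,0)$ and $\boldsymbol{\Phi}_1=-\boldsymbol{\Phi}_2=(p,0)$. For both robots, (9) reduces to

$$
\dot q=2-2q,\qquad \dot p+p=-2\dot q/p.
$$

Both sides of the first equation equal $-e^{-2t}/4$, and both sides of the second equal $e^{-t}/(2\sqrt{1+t})$. We have thus found a trajectory with $\varepsilon_{12}=2q\to2$. Smoothness of the paths alone does not ensure coordination.

## V. Conclusions and future work

The coordinating vector field of [1] is the negative gradient of one potential plus a term orthogonal to that gradient. For a connected undirected graph and $C^1$ paths with bounded derivatives, two directional derivatives of this potential prove global exponential convergence of the path-following and coordination errors. The result concerns the integral curves of the field. A natural next step is to use (8) in the analysis of the full closed loop with constant-speed vehicles and saturated turning rates, which [1, Remark 3] leaves for later study.
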